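\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}_{t,T}}
\newcommand{\cV}{\mathcal{V}_{t,T}}
\newcommand{\cA}{\mathcal{A}_{t,T}}
\newcommand{\cB}{\mathcal{B}_{t,T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of Lin's theorems on Nash equilibrium payoffs for
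stochastic differential games with reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ We give a short proof of two theorems of Q.~Lin on
two-player nonzero-sum stochastic differential games whose payoffs solve
reflected backward stochastic differential equations. One states that Nash
equilibrium payoffs exist, and the other gives a sufficient condition for a
couple of numbers to be such a payoff. The hypotheses are Lin's: bounded
continuous coefficients, Lipschitz in the state variables, obstacles
$\frac12$-H\"older in time, compact control sets, and an Isaacs condition for
each player. In place of dynamic programming we use Perron's method over
minima and maxima of finitely many smooth functions.

\section{Introduction}

This paper concerns nonzero-sum stochastic differential games in which each
player's payoff is the solution of a reflected backward stochastic
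differential equation (RBSDE). Both players control the drift and the
diffusion, and the diffusion may degenerate. The zero-sum theory for such
dynamics goes back to Fleming and Souganidis \cite{FS}. RBSDEs are due to
El Karoui, Kapoudjian, Pardoux, Peng and Quenez \cite{EKPPQ}, and zero-sum
games with RBSDE payoffs were treated by Buckdahn and Li \cite{BL}.

Buckdahn, Cardaliaguet and Rainer \cite{BCR} constructed Nash equilibrium
payoffs for stochastic differential games by means of threats, a device known
from deterministic games (see, e.g., \cite{THL}). Lin extended their work to
BSDE payoffs \cite{L12}, to RBSDE payoffs \cite{L13}, and to two barriers
\cite{L15}. The main results of \cite{L13} hold for bounded Lipschitz data
under an Isaacs condition. They are a characterization theorem, which is a
sufficient condition, and an existence theorem (Theorems 5.5 and 5.9 of the
arXiv version). Their proofs rest on the full theory of the associated
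zero-sum games. One needs to know that the values are deterministic, satisfy
the dynamic programming principle, are H\"older continuous, and are the unique
viscosity solutions of Isaacs equations. Nearly optimal strategies and
controls are then pasted along countable partitions of the state space, and
the errors are followed through backward semigroups.

We prove both theorems under the same hypotheses, namely (H3.1), (H3.2) and
Isaacs condition A below, without that theory. The argument has three steps.
\begin{enumerate}
\item Consider a minimum of finitely many smooth functions, each of which is a
supersolution, for one constant control of the opponent, where it attains the
minimum. By It\^o's formula, the opponent holds the player's payoff nearly
below this minimum by playing the control of the active function on a time
grid. Maxima of subsolutions similarly give levels that the player can secure.
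\item These two classes are stable under Perron's bump construction. Hence,
under the Isaacs condition, there is no gap between them.
\item Each player secures his own level, and switches to holding the other
down if he sees a deviation. This is an approximate equilibrium.
\end{enumerate}
The feedbacks take finitely many values and are read off from the functions,
so nothing has to be selected or pasted. We need no dynamic programming
principle, no backward semigroup, no Girsanov argument and no regularity
estimate for the values. A single inequality (Lemma \ref{ito}) replaces all
the RBSDE estimates. Apart from standard stochastic calculus and the facts
that make the game well defined, the only result we quote is the
Crandall--Ishii lemma. In particular, the comparison argument is written out.

Several of the ideas are borrowed. The threat construction in step 3 is that
of \cite{BCR,L12,L13}. Perron's method for viscosity solutions is due to Ishii
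\cite{I}. Its use as a substitute for dynamic programming is due to Bayraktar
and S\^irbu (see \cite{BS} for obstacle problems) and, for zero-sum
differential games, to S\^irbu \cite{S14,S15}. The work closest to steps 1 and
2 is \cite{S15}. There, for expected terminal payoffs, feedbacks on time grids
are obtained from semisolutions defined by an asymptotic martingale property.
Minima of smooth functions with one control attached to each appear in Barles
and Jakobsen \cite{BJ}, who build them from switching systems for Bellman
equations. Envelopes of classical semisolutions are also used in \cite{ETZ}.
What we add is the class of Definition \ref{class}. It is defined by a
pointwise inequality, which survives the bump without any probability and
which is also the error term in It\^o's formula for the RBSDE.

Section 2 collects three tools, and Section 3 describes the game. Steps 1 and
2 are carried out in Section 4. Section 5 contains step 3, the statements of
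the two theorems and the proof of existence. The characterization theorem is
proved in Section 6, where we also show that its converse fails.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,\PP)$, with
augmented filtration $\mathbb F=(\cF_s)_{0\le s\le T}$. We write $S^2$ for the
continuous adapted processes with $\E\sup_s|Y_s|^2<\infty$, and $\mathcal H^2$
for the progressively measurable processes with $\E\int|Z_s|^2ds<\infty$.
Relations between random variables hold almost surely. Norms of vectors and
matrices are Euclidean, and $\mathbb S^N$ is the set of symmetric $N\times N$
matrices.

\begin{lemma}[{\cite[Theorem 5.2]{EKPPQ}}]\label{rbsde}
Let $g(s,y,z)$ be progressively measurable and uniformly Lipschitz in $(y,z)$,
with $g(\cdot,0,0)\in\mathcal H^2$. Let $\xi\in L^2(\cF_T)$ and $S\in S^2$
satisfy $S_T\le\xi$. There is a unique $(Y,Z,K)\in S^2\times\mathcal H^2\times
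S^2$, with $K$ nondecreasing and starting from $0$, such that
\[
dY_s=-g(s,Y_s,Z_s)ds-dK_s+Z_sdB_s,\quad Y_T=\xi,\quad Y\ge S,\quad
(Y_s-S_s)dK_s=0 .
\]
\end{lemma}

The next lemma is the usual computation behind the comparison theorem for
RBSDEs \cite{EKPPQ}, with an error term $\ell$.

\begin{lemma}\label{ito}
Let $\tau$ be a stopping time with values in $[r,r']\subset[0,T]$. Let
$\Delta\in S^2$ and $a,\zeta,\ell\in\mathcal H^2$ be processes on $[r,r']$, and
let $R$ be continuous, adapted and of finite variation. Suppose that, on
$[r,\tau]$ and for a constant $L\ge0$,
\[
d\Delta_s=-a_sds+dR_s+\zeta_sdB_s,\qquad
a\le L(|\Delta|+|\zeta|)+\ell,\qquad \Delta^+dR\ge0 .
\]
Then, with $c=(L+1)^2$,
\[
(\Delta_r^+)^2\le e^{c(r'-r)}\,
\E\Big[(\Delta_\tau^+)^2+\int_r^\tau\ell_s^2ds\,\Big|\,\cF_r\Big].
\]
\end{lemma}

\begin{proof}
Since $2\Delta^+a\le c(\Delta^+)^2+1_{\{\Delta>0\}}|\zeta|^2+\ell^2$, It\^o's
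formula gives
\[
d(\Delta^+)^2=2\Delta^+d\Delta+1_{\{\Delta>0\}}|\zeta|^2ds
\ge-\big(c(\Delta^+)^2+\ell^2\big)ds+2\Delta^+\zeta\,dB .
\]
The stochastic integral is a martingale, because $\Delta\in S^2$ and
$\zeta\in\mathcal H^2$. Integrate $d\big(e^{c(s-r)}(\Delta_s^+)^2\big)$ over
$[r,\tau]$ and condition on $\cF_r$.
\end{proof}

Let $Q\subset\R^N$ be locally compact and $w:Q\to\R$. The superjet $J^+w(q)$
is the set of $(\pi,A)\in\R^N\times\mathbb S^N$ such that
\[
w(q')\le w(q)+\langle\pi,q'-q\rangle+\tfrac12\langle A(q'-q),q'-q\rangle
+o(|q'-q|^2)\quad\text{as }Q\ni q'\to q .
\]
The subjet is $J^-w=-J^+(-w)$. The set $\bar J^\pm w(q)$ consists of the limits
of elements of $J^\pm w(q_k)$ along sequences with $(q_k,w(q_k))\to(q,w(q))$.
We use the Crandall--Ishii lemma in the following form. It is
\cite[Theorem 3.2]{CIL} for a quadratic penalty, with the free parameter there
equal to the inverse of the largest eigenvalue of $\Lambda$.

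\begin{lemma}\label{CI}
Let $w,-w':Q\to\R$ be upper semicontinuous, and let $\Lambda\in\mathbb S^N$ be
positive definite. Suppose that $(q,q')$ maximizes
$w(q)-w'(q')-\frac12\langle\Lambda(q-q'),q-q'\rangle$ over $Q\times Q$, and put
$\pi=\Lambda(q-q')$. Then there are $A,A'\in\mathbb S^N$ with
$(\pi,A)\in\bar J^+w(q)$, $(\pi,A')\in\bar J^-w'(q')$ and
\[
\langle A\xi,\xi\rangle-\langle A'\xi',\xi'\rangle\le
3\langle\Lambda(\xi-\xi'),\xi-\xi'\rangle,\qquad \xi,\xi'\in\R^N .
\]
\end{lemma}

\section{The game with reflection and strategies on a grid}

From now on $Q=[0,T]\times\R^n$. Let $U$ and $V$ be compact metric spaces. The
sets $\cU$ and $\cV$ of controls consist of the progressively measurable
processes on $[t,T]$ with values in $U$ and $V$. Controls may depend on
$\cF_t$. They are identified when they agree $ds\,d\PP$-a.e., and $\cU$, $\cV$
carry the Borel $\sigma$-fields of convergence in measure.

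For $(t,x)\in Q$ and $(u,v)\in\cU\times\cV$, the state $X=X^{t,x;u,v}$ in
$\R^n$ solves
\[
dX_s=b(s,X_s,u_s,v_s)ds+\sigma(s,X_s,u_s,v_s)dB_s,\qquad X_t=x .
\]
For $j=1,2$, let ${}^jY^{t,x;u,v}$ be the first component of the solution on
$[t,T]$ of the RBSDE of Lemma \ref{rbsde} with
\[
g(s,y,z)=f_j(s,X_s,y,z,u_s,v_s),\qquad \xi=\Phi_j(X_T),\qquad S_s=h_j(s,X_s).
\]
Player 1 chooses $u$, player 2 chooses $v$, and player $j$ maximizes
$J_j(t,x;u,v)={}^jY_t^{t,x;u,v}$. Our standing assumptions are those of
\cite[Section 5]{L13}.

\medskip\noindent
(H3.1) The functions $b,\sigma,f_j,\Phi_j,h_j$ are continuous and bounded by a
constant $M$, and $h_j(T,\cdot)\le\Phi_j$.

\smallskip\noindent
(H3.2) They are $L$-Lipschitz in each of $x,y,z$, uniformly in the other
variables, and $|h_j(s,x)-h_j(s',x)|\le L|s-s'|^{1/2}$.

\medskip\noindent
The letter $C$ denotes constants depending only on $L,M,T,n,d$. For all
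controls and $t\le r\le r'\le T$,
\begin{equation}\label{bounds}
\E\Big[\sup_{r\le s\le r'}|X_s-X_r|^2\,\Big|\,\cF_r\Big]\le C(r'-r),
\qquad -M\le{}^jY\le M(1+T).
\end{equation}
The first estimate holds because $b$ and $\sigma$ are bounded. The lower bound
on ${}^jY$ comes from the obstacle. The upper bound is Lemma \ref{ito} with
$\Delta_s={}^jY_s-M(1+T-s)$ and $\ell=0$, since the reflection does not act
where $\Delta>0$.

\begin{definition}[\cite{L12,L13}]\label{nad}
A \emph{nonanticipative strategy with delay} for player 2 is a measurable map
$\beta:\cU\to\cV$ with two properties.

(1) If $\tau$ is a stopping time in $[t,T]$ and $u=u'$ on the stochastic
interval $[t,\tau]$, then $\beta(u)=\beta(u')$ on $[t,\tau]$.

(2) To each $u$ correspond stopping times $t=S_0(u)\le S_1(u)\le\dots\le T$
that almost surely reach $T$ in finitely many steps. If $k\ge1$,
$\Gamma\in\cF_t$, and $u=u'$ on $[t,S_{k-1}(u)]$ on the event $\Gamma$, then on
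$\Gamma$ we have $S_l(u)=S_l(u')$ for $l\le k$ and $\beta(u)=\beta(u')$ on
$[t,S_k(u)]$.

These maps form the set $\cB$. The set $\cA$ of strategies $\alpha:\cV\to\cU$
of player 1 is defined in the same way.
\end{definition}

The payoff $J_j(t,x;\alpha,\beta)$ is by definition $J_j(t,x;u,v)$, where
$(u,v)$ is the unique couple with $\alpha(v)=u$ and $\beta(u)=v$. Such a couple
exists for every $(\alpha,\beta)\in\cA\times\cB$ by \cite[Lemma 3.5]{L12}. The
security levels of the players are
\[
W_1(t,x)=\esssup_{\alpha\in\cA}\essinf_{\beta\in\cB}J_1(t,x;\alpha,\beta),\qquad
W_2(t,x)=\esssup_{\beta\in\cB}\essinf_{\alpha\in\cA}J_2(t,x;\alpha,\beta).
\]
For the moment these are random variables.

We construct only one kind of strategy. For $t<T$ and $m\ge1$, consider the
grid $t_k=t+k\delta$, $0\le k\le m$, with $\delta=(T-t)/m$. A \emph{feedback}
for player 2 is a Borel map $\mathbf v:Q\to V$ with finitely many values. Let
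$\theta$ be a stopping time with values in the grid. In a couple $(u,v)$ with
state $X$, we say that $v$ \emph{follows $\mathbf v$ from $\theta$} if
\[
v_s=\mathbf v(t_k,X_{t_k})\quad\text{for }s\in(t_k,t_{k+1}],
\text{ on }\{\theta\le t_k\},\qquad 0\le k<m .
\]
The same terms, and the next lemma, apply to player 1.

\begin{lemma}\label{grid}
Fix $(t,x)$, a grid, a feedback $\mathbf v$ and controls $(\bar u,\bar v)$. Let
either $\theta(u)=t$ for all $u$, or
\begin{equation}\label{detect}
\theta(u)=T\wedge\inf\Big\{t_k:\int_t^{t_k}d_U(u_s,\bar u_s)ds>0\Big\},
\end{equation}
where $d_U$ is the metric of $U$. There is $\beta\in\cB$ such that, for every
$u$, the control $\beta(u)$ equals $\bar v$ on $[t,\theta(u)]$ and follows
$\mathbf v$ from $\theta(u)$.
\end{lemma}

\begin{proof}
The two requirements define $\beta(u)$ and $X$ successively on the intervals of
the grid. Each step applies a Borel function to $X_{t_k}$ and to the integral
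in \eqref{detect}. These depend continuously, in probability, on the controls
on $[t,t_k]$, so $\beta$ is measurable.

Let $u=u'$ on $[t,\tau]$. We claim that $\beta(u)=\beta(u')$ on $[t,t_{k+1}]$ on
the event $\{\tau\ge t_k\}$. If this holds for all smaller indices, the two
couples of controls agree up to $\tau\wedge t_k$, and hence so do the two
states. On $\{\tau\ge t_k\}$, both $X_{t_k}$ and $1_{\{\theta\le t_k\}}$ are
then the same for $u$ and $u'$, which proves the claim. Property (1) follows.
So does property (2) with $S_k=t_{k\wedge m}$, on taking $\tau=S_{k-1}$ on
$\Gamma$ and $\tau=t$ elsewhere.
\end{proof}

\section{Piecewise smooth semisolutions of Isaacs equations with obstacle}

For $q\in Q$, $y\in\R$, $p\in\R^n$ and $A\in\mathbb S^n$, put
\[
H_j(q,y,p,A,u,v)=\tfrac12\tr(\sigma\sigma^{\top}A)+\langle p,b\rangle
+f_j(q,y,p^{\top}\sigma,u,v),
\]
where $b$ and $\sigma$ are evaluated at $(q,u,v)$. As in \cite[Section 5]{L13},
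we assume from now on:

\medskip\noindent{\bf Isaacs condition A.} For all $(q,y,p,A)$,
\[
\sup_{u\in U}\inf_{v\in V}H_1=\inf_{v\in V}\sup_{u\in U}H_1,\qquad
\sup_{v\in V}\inf_{u\in U}H_2=\inf_{u\in U}\sup_{v\in V}H_2 .
\]

The hypotheses are symmetric in the two players. We therefore treat $j=1$ and
drop the index. Everything holds for $j=2$ with $u$ and $v$ exchanged. Let
$F(q,y,p,A)$ be the common value in the first identity. Let $C_b^2$ be the set
of $C^2$ functions on $Q$ that are bounded together with their derivatives of
order at most two. For $\varphi\in C_b^2$ put
\[
\cL^{u,v}\varphi=\partial_s\varphi+H(\cdot,\varphi,D\varphi,D^2\varphi,u,v),
\]
where $D$ is the derivative in $x$. This is a bounded continuous function of
$(q,u,v)$.

\begin{definition}\label{class}
Let $N\ge1$, $\varphi_1,\dots,\varphi_N\in C_b^2$ and $\kappa\ge0$.

(i) We call $w=\min(\varphi_1,\dots,\varphi_N)$ an \emph{upper function} if
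$w\ge h$, $w(T,\cdot)\ge\Phi$, and there are $v_1,\dots,v_N\in V$ such that
\begin{equation}\label{up}
\sup_{u\in U}\cL^{u,v_i}\varphi_i\le\kappa(\varphi_i-w)\quad\text{on }Q,
\qquad 1\le i\le N .
\end{equation}
Its feedback is $\mathbf v(q)=v_i$, where $i$ is the least index minimizing
$\varphi_i(q)$.

(ii) We call $w=\max(h,\varphi_1,\dots,\varphi_N)$ a \emph{lower function} if
$w(T,\cdot)\le\Phi$ and there are $u_1,\dots,u_N\in U$ such that
\begin{equation}\label{low}
\inf_{v\in V}\cL^{u_i,v}\varphi_i\ge\kappa(\varphi_i-w)\quad\text{on }Q,
\qquad 1\le i\le N .
\end{equation}
Its feedback is $\mathbf u(q)=u_i$, where $i$ is the least index maximizing
$\varphi_i(q)$.
\end{definition}

We regard the pieces $\varphi_i$, their controls and $\kappa$ as part of $w$.
Constants $C_w$ may depend on them and on $L,M,T,n,d$, but on nothing else.

\begin{proposition}\label{verif}
Fix $(t,x)$ with $t<T$, a grid and controls $(u,v)$, with associated processes
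$X,Y,Z,K$.

{\rm(i)} If $v$ follows the feedback of an upper function $w$ from $\theta$,
then $Y_\theta\le w(\theta,X_\theta)+C_w\sqrt\delta$.

{\rm(ii)} If $u$ follows the feedback of a lower function $w$ from $t$, then
$Y_{t_k}\ge w(t_k,X_{t_k})-C_w\sqrt\delta$ for all $k$.
\end{proposition}

\begin{proof}
(i) Let $d_k=\|1_{\{\theta\le t_k\}}(Y_{t_k}-w(t_k,X_{t_k}))^+\|_{L^\infty}^2$,
so that $d_m=0$. Fix $k<m$ and $i$. Let $\Gamma\in\cF_{t_k}$ be the event that
$\theta\le t_k$ and that the feedback selects $i$ at $(t_k,X_{t_k})$. On
$\Gamma$, for $s\in[t_k,t_{k+1}]$, the process $\Delta_s=Y_s-\varphi_i(s,X_s)$
has the form required in Lemma \ref{ito}, with $R=-K$,
$\zeta=Z-D\varphi_i^{\top}\sigma$ and
\[
a=f(\cdot,Y,Z,u,v_i)-f(\cdot,\varphi_i,D\varphi_i^{\top}\sigma,u,v_i)
+\cL^{u,v_i}\varphi_i .
\]
Here all functions are evaluated along $(s,X_s)$. We have $\Delta^+dK=0$
because $\varphi_i\ge h$. By \eqref{up} we may take
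$\ell_s=\kappa(\varphi_i-w)(s,X_s)$. The function $\varphi_i-w$ is Lipschitz in
$x$ and $\frac12$-H\"older in $s$, and it vanishes at $(t_k,X_{t_k})$. Thus
$\E[\ell_s^2|\cF_{t_k}]\le C_w\delta$ on $\Gamma$, by \eqref{bounds}. Also
$(\Delta^+_{t_{k+1}})^2\le d_{k+1}$ on $\Gamma$, since $\varphi_i\ge w$.
Applying Lemma \ref{ito} to $1_\Gamma\Delta$ for each $i$, we get
\[
d_k\le e^{c\delta}(d_{k+1}+C_w\delta^2).
\]
Hence $d_k\le C_w\delta$ for all $k$.

(ii) Let $d_k=\|(w(t_k,X_{t_k})-Y_{t_k})^+\|_{L^\infty}^2$, so again $d_m=0$.
The event where $w=h$ at $(t_k,X_{t_k})$ contributes nothing, because $Y$ lies
above the obstacle. On the event where $w>h$ at this point and $i$ is selected,
take $\Delta_s=\varphi_i(s,X_s)-Y_s$. Now $R=K$ is nondecreasing, and by
\eqref{low} we may take $\ell_s=\kappa(w-\varphi_i)(s,X_s)$. By (H3.2), $\ell$
obeys the same bound as before, and we obtain the same recursion.
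\end{proof}

The function $M(1+T-s)$ is an upper function, and $\max(h,-M(1+T-s))$ is a
lower function. Define
\[
W^+=\inf\{w: w\text{ is an upper function}\},\qquad
W^-=\sup\{w: w\text{ is a lower function}\}.
\]
Then $W^+$ is upper semicontinuous and $W^-$ is lower semicontinuous. By Lemma
\ref{grid}, following a feedback from $t$ is a strategy. Letting $\delta\to0$
in Proposition \ref{verif}, we therefore find
\begin{equation}\label{sandwich}
-M\le h(t,x)\le W^-(t,x)\le W(t,x)\le
\essinf_{\beta}\esssup_{\alpha}J(t,x;\alpha,\beta)\le W^+(t,x)\le M(1+T).
\end{equation}
For $t=T$ this holds because $J=\Phi(x)$.

The minimum of two upper functions is an upper function. Indeed, pooling the
pieces and taking the larger $\kappa$ can only increase the right side of
\eqref{up}. Likewise, the maximum of two lower functions is a lower function.
Taking a finite subcover, we obtain the following property.

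\medskip\noindent
(D) Let $E\subset Q$ be compact and $g$ continuous. If $g>W^+$ on $E$, there is
an upper function $w\le M(1+T)$ with $w<g$ on $E$. If $g<W^-$ on $E$, there is
a lower function $w$ with $w>g$ on $E$.

\medskip
We write jets on $Q$ as $(a,p,A)\in\R\times\R^n\times\mathbb S^{1+n}$. Inside
$H$, $F$ or a trace, such a matrix $A$ stands for its spatial $n\times n$ block.

\begin{lemma}\label{perron}
We have $W^+(T,\cdot)=W^-(T,\cdot)=\Phi$. Moreover, for $q\in[0,T)\times\R^n$:

{\rm(i)} if $W^+(q)>h(q)$ and $(a,p,A)\in\bar J^+W^+(q)$, then
$a+F(q,W^+(q),p,A)\ge0$;

{\rm(ii)} if $(a,p,A)\in\bar J^-W^-(q)$, then $a+F(q,W^-(q),p,A)\le0$.
\end{lemma}

\begin{proof}
Let $\Phi^\varepsilon$ be a mollification of $\Phi$ with
$|\Phi^\varepsilon-\Phi|\le\varepsilon$. By (H3.1) and (H3.2),
$h(s,\cdot)\le\Phi+\varepsilon+L^2(T-s)/\varepsilon$. For large $\lambda$, it
follows that $\Phi^\varepsilon+2\varepsilon+\lambda(T-s)$ is an upper function
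and that $\max(h,\Phi^\varepsilon-\varepsilon-\lambda(T-s))$ is a lower
function, both with $\kappa=0$. This gives the terminal values. In (i) and (ii)
it suffices, by continuity of $F$ and $h$, to consider jets in $J^\pm$.

(i) Suppose that the inequality fails. Since $F=\inf_v\sup_uH$, there are
$v_0\in V$ and $\gamma>0$ for which the quadratic polynomial $P$ with value
$W^+(q)$, gradient $(a,p)$ and Hessian $A+\gamma I$ at $q$ satisfies
$\sup_u\cL^{u,v_0}P(q)<0$. We have $P>W^+$ on a punctured neighborhood of $q$
in $Q$. Take a smooth cutoff $\chi:Q\to[0,1]$, equal to $1$ near $q$ and with
small compact support. Then
\[
\varphi=\chi P+(1-\chi)\big(M(1+T)+1\big)
\]
belongs to $C_b^2$, and $\varphi>W^+$ on $Q\setminus\{q\}$. By continuity, $q$
has a relatively open neighborhood $O\subset[0,T)\times\R^n$ such that, for all
small $\eta>0$,
\begin{equation}\label{inside}
\varphi-\eta\ge h\quad\text{and}\quad
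\sup_u\cL^{u,v_0}(\varphi-\eta)\le0\qquad\text{on }O .
\end{equation}
Apply (D) to $g=\varphi$ and $E=\operatorname{supp}\chi\setminus O$. We get an
upper function $w$ such that, for small $\eta$, $w\le\varphi-2\eta$ on all of
$Q\setminus O$.

Now $w'=\min(w,\varphi-\eta)$, with $v_0$ attached to the new piece, is an upper
function. Indeed, $w'=w$ off $O$, so $w'(T,\cdot)\ge\Phi$, and $w'\ge h$ by
\eqref{inside}. The old pieces still satisfy \eqref{up}. The new piece
satisfies \eqref{up} on $O$ by \eqref{inside}. Off $O$ it does so once $\kappa$
is large, because there $(\varphi-\eta)-w'\ge\eta$, while
$\cL^{u,v_0}(\varphi-\eta)$ is bounded. But $w'(q)\le W^+(q)-\eta$, contrary to
the definition of $W^+$.

(ii) Reverse the signs. If the inequality fails, $F=\sup_u\inf_vH$ gives
$u_0\in U$ with $\inf_v\cL^{u_0,v}P(q)>0$, where $P$ now has value $W^-(q)$ and
Hessian $A-\gamma I$ at $q$. The function $\varphi=\chi P-(1-\chi)(M+1)$ lies
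strictly below $W^-$ off $q$. For small $\eta$ we have
$\inf_v\cL^{u_0,v}(\varphi+\eta)\ge0$ on a neighborhood $O$ as above, and (D)
gives a lower function $w$ with $w\ge\varphi+2\eta$ off $O$. Then
$\max(w,\varphi+\eta)$ is a lower function that exceeds $W^-$ at $q$, which is
impossible.
\end{proof}

\begin{theorem}\label{gap}
Assume {\rm(H3.1)}, {\rm(H3.2)} and Isaacs condition A. Then $W^+=W^-$, and this
continuous deterministic function is a version of $W$. For every $\eta>0$ there
are a lower function $\underline w$ and an upper function $\overline w$ with
\[
\underline w(s,x)\le W(s,x)\le\overline w(s,x)\le\underline w(s,x)+\eta(1+|x|),
\qquad (s,x)\in Q .
\]
\end{theorem}

\begin{proof}
We double the variables in the standard way \cite{CIL}. Suppose that $W^+>W^-$
somewhere. Put $\lambda=L+1$ and $\rho(x)=(1+|x|^2)^{1/2}$. There is $\mu_0>0$
such that, for all small $\nu>0$,
\[
\mu:=\max_Q\big(e^{\lambda s}(W^+-W^-)-\nu\rho\big)\ge\mu_0 .
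\]
Fix such a $\nu$ and let $g=e^{-\lambda s}(\mu+\nu\rho)$. Then
\[
\max_Q(W^+-g-W^-)=0,\qquad \partial_sg=-\lambda g,\qquad |Dg|+|D^2g|\le C\nu .
\]
For $0<\gamma\le\varepsilon\le1$, let $q=(s,x)$ and $q'=(s',x')$ maximize
\[
W^+(q)-g(q)-W^-(q')-\frac{|x-x'|^2}{2\varepsilon}-\frac{|s-s'|^2}{2\gamma}
\]
over $Q\times Q$. Put $a=(s-s')/\gamma$ and $p=(x-x')/\varepsilon$. The maximum
is nonnegative and $W^\pm$ are bounded. Hence $q,q'$ stay in a fixed compact
set, $|x-x'|^2\le C\varepsilon$ and $|s-s'|^2\le C\gamma$. For fixed
$\varepsilon$, the arguments of $b,\sigma,f$ that occur below lie in a compact
set independent of $\gamma$. We take $\gamma=\gamma(\varepsilon)$ so small that
replacing $s$ by $s'$ changes $b,\sigma,f$ by at most $\varepsilon$ on this set.

Let $\varepsilon\to0$ along a sequence for which $q,q'\to\bar q$. The quantity
$W^+(q)-g(q)-W^-(q')$ dominates the two penalties, and its upper limit is at
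most $(W^+-g-W^-)(\bar q)\le0$. Therefore
\begin{equation}\label{limit}
\frac{|x-x'|^2}{\varepsilon}\to0,\qquad
W^+(q)-W^-(q')\to g(\bar q)=(W^+-W^-)(\bar q)>0 .
\end{equation}
Since $W^+=W^-$ at time $T$, eventually $s,s'<T$. Since $W^-\ge h$ and $h$ is
continuous, eventually $W^+(q)>h(q)$.

Apply Lemma \ref{CI} to $W^+-g$ and $W^-$, with
$\Lambda=\operatorname{diag}(\gamma^{-1},\varepsilon^{-1}I)$. For the resulting
matrices $A,A'$, Lemma \ref{perron} gives
\begin{equation}\label{two}
a-\lambda g(q)+F\big(q,W^+(q),p+Dg(q),A+D^2g(q)\big)\ge0\ge
a+F\big(q',W^-(q'),p,A'\big).
\end{equation}
Fix $(u,v)$, and write $b,\sigma$ and $b',\sigma'$ for the coefficients at $q$
and $q'$. Both $|b-b'|$ and $|\sigma-\sigma'|$ are at most
$L|x-x'|+\varepsilon$. Testing the matrix inequality on the columns of $\sigma$
and $\sigma'$, with time component $0$, yields
$\tr(\sigma\sigma^{\top}A)-\tr(\sigma'\sigma'^{\top}A')\le
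3|\sigma-\sigma'|^2/\varepsilon$. So the difference of the values of $H$ at the
two arguments in \eqref{two} is at most
\[
L|W^+(q)-W^-(q')|+C\nu+C\Big(\frac{|\sigma-\sigma'|^2}{\varepsilon}
+|p|\,|b-b'|+|p|\,|\sigma-\sigma'|+|x-x'|+\varepsilon\Big).
\]
By \eqref{limit}, the last bracket tends to $0$ uniformly in $(u,v)$. Thus
\eqref{two} gives $\lambda g(\bar q)\le Lg(\bar q)+C\nu$, whence
$\mu_0e^{-\lambda T}\le g(\bar q)\le C\nu$. This is false for small $\nu$.

By \eqref{sandwich}, $W^+=W^-=W$. For the last assertion, apply (D) to
$W\pm\eta/2$ on $E=[0,T]\times\{|x|\le M(2+T)/\eta\}$. Off $E$ we have
$\overline w-\underline w\le M(2+T)\le\eta|x|$.
\end{proof}

\section{Nash equilibrium payoffs}

We return to the nonzero-sum game. From now on $W_1$ and $W_2$ are the
continuous functions given by Theorem \ref{gap}. The initial point $(t,x)$ is
fixed and is omitted from $J_j$. We write $\|\xi\|_t=\E[|\xi|^2|\cF_t]^{1/2}$.

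\begin{definition}[\cite{BCR,L12,L13}]
A couple $(\bar\alpha,\bar\beta)\in\cA\times\cB$ is an
\emph{$\varepsilon$-equilibrium} if, for all $(\alpha,\beta)\in\cA\times\cB$,
\[
J_1(\alpha,\bar\beta)\le J_1(\bar\alpha,\bar\beta)+\varepsilon,\qquad
J_2(\bar\alpha,\beta)\le J_2(\bar\alpha,\bar\beta)+\varepsilon,
\qquad\PP\text{-a.s.}
\]
A point $(e_1,e_2)\in\R^2$ is a \emph{Nash equilibrium payoff} at $(t,x)$ if for
every $\varepsilon>0$ there is an $\varepsilon$-equilibrium with
$|\E J_j(\bar\alpha,\bar\beta)-e_j|\le\varepsilon$ for $j=1,2$.
\end{definition}

Both theorems follow from one estimate. Under the threat of punishment, the
gain from leaving a prescribed play is controlled by the amount by which that
play falls short of the player's security level.

\begin{proposition}\label{trigger}
Let $t<T$ and $\varepsilon>0$. The following holds for all sufficiently large
$m$. For any $(\bar u,\bar v)\in\cU\times\cV$, put
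\[
G_j=\max_{0\le k\le m}\Big(W_j\big(t_k,X_{t_k}^{t,x;\bar u,\bar v}\big)
-{}^jY_{t_k}^{t,x;\bar u,\bar v}\Big)^+ .
\]
Then there is $(\bar\alpha,\bar\beta)\in\cA\times\cB$ with
$\bar\alpha(\bar v)=\bar u$ and $\bar\beta(\bar u)=\bar v$ such that, for all
controls $u$ and $v$,
\[
J_1(u,\bar\beta(u))\le J_1(\bar u,\bar v)+\varepsilon+C\|G_1\|_t,\qquad
J_2(\bar\alpha(v),v)\le J_2(\bar u,\bar v)+\varepsilon+C\|G_2\|_t .
\]
\end{proposition}

\begin{proof}
By symmetry it suffices to construct $\bar\beta$, and we drop the index $j=1$.
Given $\eta>0$, Theorem \ref{gap} provides an upper function $w$ with
$w(s,\cdot)\le W(s,\cdot)+\eta(1+|\cdot|)$. Let $\bar\beta$ be the strategy of
Lemma \ref{grid} for the feedback of $w$ and the time \eqref{detect}. Then
$\bar\beta(\bar u)=\bar v$.

Fix $u$ and put $\theta=\theta(u)$. Let $X,Y,Z,K$ correspond to
$(u,\bar\beta(u))$, and $\bar X,\bar Y,\bar Z,\bar K$ to $(\bar u,\bar v)$.
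Consider the stopping times
\[
S=T\wedge\inf\Big\{s\ge t:\int_t^sd_U(u_r,\bar u_r)dr>0\Big\},\qquad
\tau=\theta\wedge\inf\{s\ge t:Y_s=h(s,X_s)\}.
\]
We have $S\le\theta\le S+\delta$. The two couples of controls, and hence the two
states, agree up to $S$. Since $b$ and $\sigma$ are bounded and
$\tau\le S+\delta$, it follows that $\|X_\tau-\bar X_\tau\|_t\le C\sqrt\delta$.

On $[t,\tau]$ the process $K$ is constant. So Lemma \ref{ito} applies to
$\Delta=Y-\bar Y$, with $R=\bar K$ and $\ell_s=2M1_{\{s>S\}}$, and it gives
\[
\Delta_t\le C\|\Delta_\tau^+\|_t+C\sqrt\delta .
\]
If $\tau<\theta$, then
$\Delta_\tau\le h(\tau,X_\tau)-h(\tau,\bar X_\tau)\le L|X_\tau-\bar X_\tau|$. If
$\tau=\theta$, then Proposition \ref{verif}(i) gives
\[
\Delta_\tau\le w(\theta,X_\theta)+C_w\sqrt\delta-\bar Y_\theta
\le C_w\big(|X_\tau-\bar X_\tau|+\sqrt\delta\big)+\eta(1+|\bar X_\theta|)+G .
\]
With \eqref{bounds} we obtain
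$\Delta_t\le C\eta(1+|x|)+C_w\sqrt\delta+C\|G\|_t$. Choose $\eta$ small, which
fixes $w$, and then $m$ large. Neither choice depends on $(\bar u,\bar v)$ or
on $u$.
\end{proof}

Here $J_j(\bar\alpha,\bar\beta)=J_j(\bar u,\bar v)$. Every payoff
$J_1(\alpha,\bar\beta)$ has the form $J_1(u,\bar\beta(u))$, and similarly for
player 2. Thus, if $\|G_1\|_t$ and $\|G_2\|_t$ are at most $C\varepsilon$, then
$(\bar\alpha,\bar\beta)$ is a $C\varepsilon$-equilibrium (with a new $C$).

We can now state the characterization theorem, which is proved in Section 6.

\begin{theorem}\label{char}
Assume {\rm(H3.1)}, {\rm(H3.2)} and Isaacs condition A. Let $(t,x)\in Q$ and
$(e_1,e_2)\in\R^2$. Suppose that for each $\varepsilon>0$ there is
$(u^\varepsilon,v^\varepsilon)\in\cU\times\cV$ satisfying, for every
$s\in[t,T]$ and $j=1,2$,
\begin{gather}
\PP\Big({}^jY_s^{t,x;u^\varepsilon,v^\varepsilon}\ge
W_j\big(s,X_s^{t,x;u^\varepsilon,v^\varepsilon}\big)-\varepsilon
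\,\Big|\,\cF_t\Big)\ge1-\varepsilon,\label{rational}\\
\big|\E J_j(u^\varepsilon,v^\varepsilon)-e_j\big|\le\varepsilon.\label{close}
\end{gather}
Then $(e_1,e_2)$ is a Nash equilibrium payoff at $(t,x)$.
\end{theorem}

The statement in \cite{L13} also lists the Isaacs condition (4.3) of that
paper, in addition to the standing condition A. We do not need it. The second
main result is the existence theorem.

\begin{theorem}\label{exist}
Assume {\rm(H3.1)}, {\rm(H3.2)} and Isaacs condition A. Then the game has a Nash
equilibrium payoff at every $(t,x)\in[0,T]\times\R^n$.
\end{theorem}

\begin{proof}
If $t=T$, take $e_j=\Phi_j(x)$. Let $t<T$, $\varepsilon>0$ and
$\eta=\varepsilon/(1+|x|)$. By Theorem \ref{gap}, player $j$ has a lower function
$w_j$ with $W_j(s,\cdot)\le w_j(s,\cdot)+\eta(1+|\cdot|)$. Given a grid, define
$(\bar u,\bar v)$ and its state $\bar X$ interval by interval, letting each
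player follow the feedback of his own $w_j$ from $t$. Proposition
\ref{verif}(ii) holds whatever the opponent does, so it applies to both players:
\[
G_j\le\eta\Big(1+\sup_s|\bar X_s|\Big)+C_{w_j}\sqrt\delta,\qquad j=1,2 .
\]
For large $m$, \eqref{bounds} gives $\|G_j\|_t\le C\varepsilon$, and Proposition
\ref{trigger} yields a $C\varepsilon$-equilibrium. By \eqref{bounds}, the
expected payoffs of these equilibria are bounded. Any of their limit points as
$\varepsilon\to0$ is a Nash equilibrium payoff.
\end{proof}

\section{Proof of Theorem \ref{char}}

\begin{proof}
If $t=T$, the payoffs do not depend on the controls, and \eqref{close} suffices.
Let $t<T$ and $0<\varepsilon\le1$. Fix an $m$ for which Proposition
\ref{trigger} holds, and put
\[
\varepsilon_0=\frac{\varepsilon^2}{m+1},\qquad
(\bar u,\bar v)=(u^{\varepsilon_0},v^{\varepsilon_0}).
\]
Condition \eqref{rational} at the $m+1$ grid points gives
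$\PP(G_j>\varepsilon_0|\cF_t)\le\varepsilon^2$. By \eqref{bounds} and
\eqref{sandwich}, $G_j\le M(2+T)$. Hence
$\|G_j\|_t\le\varepsilon_0+M(2+T)\varepsilon\le C\varepsilon$. Proposition
\ref{trigger} yields a $C\varepsilon$-equilibrium with payoffs
$J_j(\bar u,\bar v)$, and by \eqref{close} their expectations are within
$\varepsilon$ of $e_j$. As $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
Without reflection, the conditions of Theorem \ref{char} are also necessary
\cite[Theorem 3.16]{L12}. With reflection they are not, because the obstacle
can make a player indifferent. Take $n=T=1$, $(t,x)=(0,0)$, $U=[0,1]$, $V$ a
single point, $b=u$, $\sigma=0$, $f_j=0$, and
\[
\Phi_1(x)=x^+\wedge1,\qquad\Phi_2=-\Phi_1,\qquad h_1(s,x)=1-2s,\qquad h_2=-1 .
\]
All our hypotheses hold. For every control, $J_1=1$ and $J_2=-\E X_1$. Player 2
has no choice, so $u\equiv0$ shows that $(1,0)$ is a Nash equilibrium payoff.
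On the other hand, ${}^1Y_{1/2}=\E[X_1|\cF_{1/2}]$ and
$W_1(\frac12,X_{1/2})=X_{1/2}+\frac12\ge\frac12$. So \eqref{rational} forces
$\E X_1\ge(1-\varepsilon)(\frac12-\varepsilon)$. For small $\varepsilon$ this
contradicts \eqref{close} with $e_2=0$.
\end{remark}

\end{document}
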